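# Optimal Compilers for Transport Field Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants in each fixed dimension $d\ge2$, how well an approximate transport field can be turned into a two-party coupling sampler with exact marginals. The field-code compiler of Mai et al. (2026) may exchange order $\varepsilon^{-d}$ cell counts to reach excess cost $\varepsilon$, even when the field is perfect. For a field of error $\eta$ and a budget of $R$ further bits, we prove that the optimal excess is
$$
\Theta\Big(\eta\sqrt{\log\tfrac{2\eta^{-d}}{R+1}}\Big)\quad\text{if }R+1\le\eta^{-d},
\qquad
\Theta\big((R+1)^{-1/d}\big)\quad\text{otherwise.}
$$
The protocol sends one message, certifies its cost, and needs no margin or sparsity condition. The lower bound allows any number of rounds. The field need not be known in advance: $O(B)$ additional bits select an adequate one from $2^B$ candidates. For instances with a $C^s$ optimal map, this gives total communication $\widetilde O(\varepsilon^{-d/s})$. We prove an $\Omega(\varepsilon^{-d/s})$ lower bound that applies even to samplers without certificates, which settles the sampler-hardness problem of Mai et al. The main tool is a simultaneous coupling of all finitely supported measures on the cube with expected distance $O(W_2\sqrt{\log(2+1/W_2)})$.

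## 1 Introduction

### 1.1 Motivation

Training a flow model on transport pairs requires a supply of matched source and target points. Suppose Alice holds the sources $x_1,\dots,x_n\in[0,1]^d$ and Bob holds the targets $y_1,\dots,y_n\in[0,1]^d$, with empirical measures $\mu$ and $\nu$. After a short conversation, they would like to draw pairs from a coupling whose cost is close to
$$
W_1(\mu,\nu)=\min_{\sigma}\frac1n\sum_{i=1}^n|x_i-y_{\sigma(i)}|.
$$
Here $|\cdot|$ is the Euclidean norm and $\sigma$ ranges over permutations.

Mai et al. [14] formulated this task. Their main theorem starts from a field $F$ that is within $\eta$ of an optimal matching. The parties exchange predicted cell counts and corrections on a partition of diameter $\Delta$. They obtain exact marginals, cost at most $W_1+2\Delta$, and a scalar certificate.

That compiler reconstructs Bob's whole histogram. Every cell containing a target appears in one of its two lists. So it sends order $\min(n,\Delta^{-d})$ entries on well-spread data, whatever the value of $\eta$. The resulting rate $\widetilde O(\varepsilon^{-d/2})$ for smooth maps therefore assumes that these lists are sparse. It also assumes a preliminary stage that supplies the field, although the optimal map depends on both inputs. We remove both assumptions and find the best possible compiler.

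### 1.2 Research Questions

We study three questions. RQ1 is the optimal trade-off between field error, residual bits and excess cost. RQ2 is the communication needed when neither party knows the field. RQ3, posed as Open Problem 1 in [14], is whether sampling alone is hard on smooth instances.

### 1.3 Contributions and Evidence

Theorems 1 and 3 answer RQ1 with matching bounds for every $\eta$ and every budget. In particular, excess $O(\eta\sqrt{\log(2/\eta)})$ needs no residual communication at all. The upper bound rests on the communication-free sampler of Theorem 2.

Theorem 1 also addresses RQ2: up to a constant factor, finding an adequate field costs no more than describing one. Corollary 1 deduces the unconditional total rate $\widetilde O(\varepsilon^{-d/s})$ for $C^s$ maps.

Theorem 4 answers RQ3 with the lower bound $\Omega(\varepsilon^{-d/s})$. For $s=2$, it also raises the exponent $2d/(d+4)$ of [14] to $d/2$ for cost-evaluable and cost-certified protocols.

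All evidence in this paper is mathematical; we report no experiments.

## 2 Related Work

The model and the compiler problem come from [14]. The closest earlier technique is coupling from shared randomness, which builds on correlated sampling [3, 10, 9]. Charikar [4] applied it to transport costs through tree metrics. Li and Anantharam [13] applied it successively across scales and obtained cost $O(\sqrt d\log k)\,W_1$ on a grid of side $k$. Used on the predicted targets and $\nu$, their result already gives a compiler with no residual bits and excess $O(\eta\log(2/\eta))$. The logarithmic ratio to $W_1$ cannot be improved, by lower bounds on $L_1$ distortion [16, 7]. We reduce the logarithm to its square root by using the mean-square accuracy of the field, and we show that the square root is necessary. Sketches such as [1] estimate the distance and do not produce a coupling.

Our sampler follows the sequential scheme of [13] and uses scores of smoothed measures, as diffusion models do [18]. Its new ingredient is a moving origin that satisfies an energy inequality. Field selection uses parity sketches in the style of Kushilevitz, Ostrovsky and Rabani [12].

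The lower bounds also draw on known ideas. We use the direct-sum conditioning of Barak et al. [2] and Holenstein's simulation step [9]. We smooth a discrete map as in Bourgain's discretization theorem [8] and then apply Grothendieck's inequality [17], in the spirit of the linearization in [16]. A single rotating antipodal pair is a known obstruction to stability of transport maps [15]; we nest many such pairs. Our smooth gadget is a geometric form of the CHSH game [5], and it carries out the suggestion in [14] to build a switch controlled by one bit from each party.

## 3 Problem Formulation and Assumptions

Fix $d\ge2$; on the line, the quantile coupling is optimal and needs no communication. Unless stated otherwise, constants depend only on $d$, and $C$ may change from line to line. Logarithms in bit counts and rates are base 2. Logarithms of densities are natural.

### 3.1 Coupling-Output Communication

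**Definition 1 (Distributed sampler, after [14]).** The parties first run a public-coin protocol. Its communication is the maximum length of its transcript $\mathsf T$. They then receive fresh public randomness, and each outputs one of their own points without sending further messages. Let $\Pi$ be the law of this pair given the communication phase, and put $\operatorname{cost}(\Pi)=\int|x-y|\,d\Pi$. The sampler is *valid* if $\Pi$ almost surely has marginals $\mu$ and $\nu$. Its *excess* is $\operatorname{cost}(\Pi)-W_1(\mu,\nu)$.

One transcript thus supports any number of independent pairs, as it does in the compiler of [14].

**Definition 2 (Certificate).** An *$\varepsilon$-certificate* is a number $U$, computed by Alice, such that
$$
W_1(\mu,\nu)\le\operatorname{cost}(\Pi)\le U\le W_1(\mu,\nu)+\varepsilon .
$$

A valid sampler with such a certificate is value-certified in the sense of [14].

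### 3.2 Standing Assumptions

A *field* is any map $F:[0,1]^d\to[0,1]^d$. A map into $\mathbb R^d$ can first be projected onto the cube. All numerical parameters are public.

**Assumption 1 (Field list).** Alice holds a list $\mathcal F$ of at most $2^{B_{\rm field}}$ fields. For some $F^*\in\mathcal F$ and some optimal permutation $\sigma$,
$$
\frac1n\sum_i|F^*(x_i)-y_{\sigma(i)}|^2\le\eta^2,\qquad 0<\eta\le1 .
$$

Neither party need know which member is $F^*$. The hypothesis of [14, Theorem 1] is the special case of a single field with error at most $\eta$ at every source point.

**Assumption 2 (Smooth class $\mathcal S_s(H)$).** Let $s\ge1$ be an integer and let $H>0$. Some optimal permutation satisfies $y_{\sigma(i)}=T(x_i)$ for a $C^s$ field $T$, and all partial derivatives of $T-\mathrm{id}$ of order at most $s$ are bounded by $H$.

Assumption 2 is used only in Corollary 1 and Theorem 4.

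## 4 Theoretical Results

We state a baseline, the compiler, its smooth instantiation and the lower bounds. The proofs are in Appendix A. The optimal excess will be of order
$$
\mathcal E(\eta,R)=\begin{cases}\eta\sqrt{\log(2\Gamma)},&\Gamma\ge1,\\[2pt](R+1)^{-1/d},&\Gamma<1,\end{cases}
\qquad\text{where }\ \Gamma=\frac{\eta^{-d}}{R+1}.
$$

### 4.1 A Grid Baseline

**Proposition 1.** For every integer $R\ge0$, one message of at most $R$ bits gives a valid sampler with a $C(R+1)^{-1/d}$-certificate on every instance.

This is the grid protocol of [14], with a standard rounding step that removes the dependence on $n$.

### 4.2 The Optimal Compiler

**Theorem 1 (Compiler).** Suppose Assumption 1 holds. Let $R\ge0$ be an integer and let $0<\delta<1$.

1. If $\mathcal F$ has one member, then one message of at most $R$ bits from Bob gives a valid sampler with a $C\mathcal E(\eta,R)$-certificate.
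2. For any list $\mathcal F$, one message of at most $R+C(B_{\rm field}+\log(2/\delta))$ bits from Bob gives a valid sampler. With probability at least $1-\delta$, it also gives a $C\mathcal E(\eta,R)$-certificate.

No bound depends on $n$, and the marginals remain exact when the certificate fails. The proof, in Appendix A.3, uses the following sampler.

**Theorem 2 (Communication-free sampler).** On one probability space there are random points $X_\mu\sim\mu$, one for each finitely supported probability measure $\mu$ on $[0,1]^d$, with the following property. Write $\mu=\sum_ia_i\delta_{x_i}$ and $\nu=\sum_ia_i'\delta_{y_i}$, allowing repeated points and zero weights, and put
$$
\rho^2=\sum_ia_i'|x_i-y_i|^2+\sum_i\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2 .
$$
Then for every integer $L\ge1$,
$$
\mathbb E|X_\mu-X_\nu|\le C\big(\rho\sqrt L+2^{-L}\big).
$$
In particular, if $W_2=W_2(\mu,\nu)>0$ is the quadratic Wasserstein distance, then
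$$
\mathbb E|X_\mu-X_\nu|\le C\,W_2\sqrt{\log(2+1/W_2)} .
$$

The sampler reveals a point through noisy observations at scales $2^{-1},2^{-2},\dots$. In fixed coordinates, a displacement of size $\rho$ can cost $\rho$ at each of $L$ scales. We record each observation relative to an origin that follows the measure. Whenever a displacement is detected, the origin absorbs part of it. As a result, the *squares* of the $L$ costs sum to $O(\rho^2)$. The proof is in Appendix A.2.

### 4.3 Smooth Transport Codes

**Corollary 1 (Unconditional smooth rate).** On $\mathcal S_s(H)$, for $0<\varepsilon\le1/2$, one message of
$$
O_{d,s,H}\big(\varepsilon^{-d/s}\log^{d/(2s)}(1/\varepsilon)\big)
$$
bits gives a valid sampler with expected excess at most $\varepsilon$. With probability at least $1-\varepsilon$, it also gives an $\varepsilon$-certificate.

This is the entire communication, and neither party is told anything further about $T$. Theorem 1 applies equally to the spline and local-affine codes of [14], by taking $\mathcal F$ to be all codewords up to a given length. The corollary is proved in Appendix A.4.

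### 4.4 Lower Bounds and Sampler Separation

**Theorem 3 (Optimality of the compiler).** For every $0<\eta\le1$ and every integer $R\ge0$, there is a finite family of instances with the following properties.

1. Each instance has an optimal permutation with $\max_i|x_i-y_{\sigma(i)}|\le\eta$.
2. Every valid sampler using at most $R$ bits, in any number of rounds, has expected excess at least $c_d\,\mathcal E(\eta,R)$ on some instance, where $c_d>0$.

So the lower bound holds under the uniform error hypothesis of [14], even when the field is the identity. The proof is in Appendix A.7.

**Theorem 4 (Sampler-hard smooth transport).** Fix $s$, $H$ and $p\in(0,1]$. For every sufficiently small $\varepsilon$, there is a finite family in $\mathcal S_s(H)$ with the following properties.

1. Each optimal matching is induced by a $C^\infty$ diffeomorphism of the cube.
2. All instances have the same value of $W_1$.
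3. Suppose that on every instance, with probability at least $p$, a protocol as in Definition 1 produces a law $\Pi$ with exact marginals and excess at most $\varepsilon$. Then it uses $\Omega_{d,s,H,p}(\varepsilon^{-d/s})$ bits, in any number of rounds.

By Markov's inequality, the same order of communication is needed by valid samplers with expected excess $\varepsilon$. Part 3 also covers the cost-evaluable and cost-certified protocols of [14]. In the hard families of that paper, sampling is free and the value is hard to find. Here the value is public and sampling is hard. The proof is in Appendix A.6.

### 4.5 Tightness

Theorem 1(1) and Theorem 3 match up to constants for all $\eta$ and $R$. Let $R^*$ be the least number of residual bits that guarantees expected excess $\varepsilon$ from a known field of error $\eta$. For suitable constants $C,c>0$, the two theorems give
$$
R^*+1=\eta^{-d}\,2^{-\Theta(\varepsilon^2/\eta^2)}
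\qquad\text{when }\ C\eta\le\varepsilon\le c\,\eta\sqrt{\log(2/\eta)} .
$$

Corollary 1 and Theorem 4 both count total communication, and they determine the exponent $d/s$. A factor $\log^{d/(2s)}(1/\varepsilon)$ remains between them.

## 5 Discussion & Conclusion

Exact marginals do not require the target histogram. A slightly more accurate field can replace all residual communication, and a sketch of comparable length can replace knowledge of the field.

The results have three limitations. First, they concern communication only: the protocol uses real-valued public randomness, and Alice searches her whole list. Second, the lower bounds use the order of events in Definition 1, where the conversation precedes the sampling randomness. Third, they concern the quality of the coupling. They do not improve the lower bound of [14] for producing the scalar value alone.

## Appendix A. Full Proofs

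### A.1 Standard Tools and Proof of Proposition 1

**Lemma 1 (Correlated sampling).** On $\mathbb R^d$ or on a finite set, one source of randomness gives a sample $\Xi(p)\sim p$ for every density $p$, with the following property. For all densities $p,p'$ and all $\Psi\ge0$,
$$
\mathbb E\big[\Psi(\Xi(p))\,\mathbf 1\{\Xi(p)\ne\Xi(p')\}\big]\le\int\Psi\cdot\Big((p-p')_++\tfrac12\|p-p'\|_1\,p\Big).
$$
In particular, $\Pr[\Xi(p)\ne\Xi(p')]\le\|p-p'\|_1$.

*Proof.* Take a unit-rate Poisson process of triples $(z,y,t)$ with $y,t>0$. Among the triples with $y<p(z)$, choose the one with least $t$, and let $\Xi(p)$ be its $z$.

Put $\theta=\frac12\|p-p'\|_1$. The first triple below $\max(p,p')$ is uniform on a region of measure $1+\theta$. If it lies below $\min(p,p')$, both samples use it. So the common value on the event of agreement has density at least $\min(p,p')/(1+\theta)\ge\min(p,p')-\theta p$. Subtract this from $p$. ∎

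For $h=1/q$ with $q$ a positive integer, let $\mathcal G_h=\{0,h,\dots,1\}^d$.

**Lemma 2 (Histogram code).** For $\tau>0$, every probability measure on $\mathcal G_h$ is within $W_1$-distance $\tau$ of one that can be encoded in $Ch^{-d}\log(2+h/\tau)$ bits.

*Proof.* Order the $M=(q+1)^d$ nodes along a path with steps of length $h$. Round the cumulative masses down to multiples of $1/K$, where $K=\lceil Mh/\tau\rceil$. At most $1/K$ mass crosses each edge, so the cost is at most $\tau$. The number of possible results is at most $\binom{K+M}{M}\le(e(1+K/M))^M$. ∎

*Proof of Proposition 1.* Bob moves each target to a nearest node and applies Lemma 2 with $\tau=h$. With $Ch^{-d}$ bits, he thus sends a measure $\tilde\nu$ with $W_1(\nu,\tilde\nu)\le(1+\sqrt d)h$.

To sample, the parties publicly draw a node from $\tilde\nu$. Each draws their own point conditionally on that node, using an optimal coupling of their measure with $\tilde\nu$. The marginals are exact. By the triangle inequality, $U=W_1(\mu,\tilde\nu)+(1+\sqrt d)h$ is a $2(1+\sqrt d)h$-certificate.

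Take the largest $q$ that fits the budget. If none fits, then $R\le C$, and the product coupling with $U=\sqrt d$ suffices. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Construction

Let $\gamma$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\sqrt{1+|z|^2})$, and put
$$
g(z)=-\nabla\log\gamma(z)=\frac{z}{\sqrt{1+|z|^2}} .
$$
Then $|g|\le1$ and $\|\nabla g\|_{\rm op}\le1$. Let $r_j=2^{-j}$ and $\gamma_j(z)=r_j^{-d}\gamma(z/r_j)$.

Given $\mu=\sum a_i\delta_{x_i}$, take an index $I\sim a$ and vectors $G_1,G_2,\ldots\sim\gamma$, all independent. Define
$$
Z_j=x_I+\sum_{k\ge j}r_kG_k,\qquad\text{so that }\ Z_j=Z_{j+1}+r_jG_j .
$$
The density $p_j$ of $Z_j$ depends only on $\mu$, and $p_j=p_{j+1}*\gamma_j$.

Let $\mathbb E_j$ denote conditional expectation given $Z_1,\dots,Z_j$, with $\mathbb E_0=\mathbb E$. This is the same as conditioning on $Z_j,G_1,\dots,G_{j-1}$. Put
$$
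b_0=0,\qquad b_j=\nabla\log p_j(Z_j),\qquad\beta_j=b_j-b_{j-1}.
$$
Differentiating the convolution on one factor or the other gives
$$
r_jb_j=-\mathbb E_j\,g(G_j),\qquad\mathbb E_{j-1}\beta_j=0. \tag{1}
$$
For $j=1$, the second identity is $\int\nabla p_1=0$. In particular, $r_j|b_j|\le1$ and $r_j|\beta_j|\le3/2$.

Fix $\alpha=1/300$. Define the moving origins $o_j$ and the recorded observations $\xi_j$ by
$$
o_1=0,\qquad o_{j+1}=o_j+\alpha r_j^2\beta_j,\qquad\xi_j=Z_j-o_j .
$$
Given $\mu$, the origin $o_j$ is determined by $Z_1,\dots,Z_{j-1}$. Hence $(\xi_1,\dots,\xi_j)$ and $(Z_1,\dots,Z_j)$ determine each other. The conditional density of $\xi_j$ given the earlier observations is
$$
\pi_1=p_1(Z_1),\qquad
\pi_j=\frac{p_j(Z_j)\,\gamma_{j-1}(Z_{j-1}-Z_j)}{p_{j-1}(Z_{j-1})}\quad(j\ge2), \tag{2}
$$
where $Z_k=\xi_k+o_k$.

The sampler draws $\xi_1,\xi_2,\dots$ successively from these densities. At level $j$ it uses the $j$th of a sequence of independent copies of Lemma 1, common to all measures. It then decodes $Z_1^\mu,Z_2^\mu,\dots$. This sequence has the law of $(Z_j)$. So it converges almost surely to a point $X_\mu\sim\mu$, and
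$$
\mathbb E|X_\mu-Z_L^\mu|\le C2^{-L}. \tag{3}
$$

#### A.2.2 An energy inequality

Consider a path of probability measures $\mu_t=\sum_i\theta_i(t)^2\delta_{x_i(t)}$ on the cube, where $\theta_i$ and $x_i$ are smooth on $[0,1]$. Say that it has *speed at most $\Lambda$* if
$$
\sum_i\big(\theta_i^2|\dot x_i|^2+4\dot\theta_i^2\big)\le\Lambda^2\qquad\text{for all }t.
$$
Regard $o_j$, $Z_j$, $b_j$, $\pi_j$ and $G_j=(Z_j-Z_{j+1})/r_j$ as functions of $t$ and $\xi$. Let $D$ denote the derivative in $t$ with $\xi$ fixed. Put
$$
u_j=Do_j=DZ_j,\qquad w_j=u_{j+1}-u_j=\alpha r_j^2D\beta_j,\qquad S_j=D\log\pi_j,
$$
and $w_0=0$. Note that $u_1=0$ and $DG_j=-w_j/r_j$. Also $u_j$ depends only on $\xi_{<j}$, and $w_j$ only on $\xi_{\le j}$.

*Regularity.* Each derivative of $\gamma$ is bounded by a constant times $\gamma$. The same then holds for the density $k_j$ of $\sum_{k\ge j}r_kG_k$. Moreover, $k_j(z-x)\le e^{|x-x'|/r_j}k_j(z-x')$. Since $p_j(z)=\sum_i\theta_i^2k_j(z-x_i)$, every derivative of $\log p_j$ of positive order in $(t,z)$ is bounded, even where some weights vanish.

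By induction on $j$, the first two $t$-derivatives of $o_j$, $b_j$ and $\log\pi_j$ are bounded uniformly in $(t,\xi)$. These bounds may depend on $j$ and on the path. If $\Psi(t,\xi_{\le j})$ and $D\Psi$ are bounded, dominated convergence gives
$$
D(\mathbb E_{j-1}\Psi)=\mathbb E_{j-1}[D\Psi+\Psi S_j]. \tag{4}
$$

Below, $\|\cdot\|$ is the $L^2$ norm under the law at time $t$.

**Lemma 3.** On a path of speed at most $\Lambda$, for every $t$ and $L$,
$$
\|u_{L+1}\|\le4\Lambda,\qquad\sum_{j\le L}r_j^2\|S_j\|^2\le2400\,\Lambda^2 .
$$

*Proof.* Let $v=\dot x_I$ and $m=2\dot\theta_I/\theta_I$, so that $\|v\|^2+\|m\|^2\le\Lambda^2$. Put
$$
v_j=\mathbb E_jv,\qquad V_j=\|v_j-v_{j-1}\|,\qquad e_j=v_{j-1}-u_j,\qquad A_j=r_j\|S_j\| .
$$
Martingale differences are orthogonal, so $\sum_jV_j^2\le\|v\|^2$. We bound the three quantities
$$
\mathsf a=\Big(\sum_{j\le L}A_j^2\Big)^{1/2},\qquad
\mathsf w=\Big(\sum_{j\le L}\|w_j\|^2\Big)^{1/2},\qquad
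\mathsf e=\|v-u_{L+1}\| .
$$

*Step 1: the motion of the origin is controlled by the scores.* Differentiate the first identity in (1), using (4):
$$
r_j^2Db_j=\mathbb E_j[\nabla g(G_j)]\,w_j-r_j\mathbb E_j[g(G_j)S_{j+1}] .
$$
Thus $r_j^2\|Db_j\|\le\|w_j\|+2A_{j+1}$, and so
$$
\|w_j\|\le\alpha\big(\|w_j\|+2A_{j+1}+\tfrac14\|w_{j-1}\|+\tfrac12A_j\big).
$$
Taking the $\ell_2$ norm over $j\le L$ gives $\mathsf w\le\alpha(\frac54\mathsf w+\frac52\mathsf a+2A_{L+1})$. Hence
$$
\mathsf w\le3\alpha(\mathsf a+A_{L+1}). \tag{5}
$$

*Step 2: the main term of the score.* Let $\ell_j=D[\log p_j(Z_j)]$. Differentiating the mixture that defines $p_j$ gives
$$
\ell_j=\mathbb E_jm+r_j^{-1}\mathbb E_j[g(G_j)\cdot(v-u_j)] .
$$
Since $G_j$ is known at level $j+1$, we may replace $v$ here by $v_{j+1}$. By (1),
$$
\ell_j=\mathbb E_jm-b_j\cdot e_j+r_j^{-1}\mathbb E_j[g(G_j)\cdot(v_{j+1}-v_{j-1})].
$$
In the same way, for $j\ge2$,
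$$
\ell_{j-1}=\mathbb E_{j-1}m-b_{j-1}\cdot(e_j+w_{j-1})+r_{j-1}^{-1}\mathbb E_{j-1}[g(G_{j-1})\cdot(v_j-v_{j-1})].
$$
By (2), $S_1=\ell_1$, and $S_j=\ell_j-\ell_{j-1}+r_{j-1}^{-1}g(G_{j-1})\cdot w_{j-1}$ for $j\ge2$. Therefore
$$
S_j=-\beta_j\cdot e_j+\zeta_j, \tag{6}
$$
where
$$
\begin{aligned}
\zeta_j={}&(\mathbb E_j-\mathbb E_{j-1})m+r_j^{-1}\mathbb E_j[g(G_j)\cdot(v_{j+1}-v_{j-1})]\\
&-r_{j-1}^{-1}\mathbb E_{j-1}[g(G_{j-1})\cdot(v_j-v_{j-1})]
+\big(b_{j-1}+r_{j-1}^{-1}g(G_{j-1})\big)\cdot w_{j-1}.
\end{aligned}
$$
For $j=1$ the second line is absent, and we have used $\mathbb Em=0$. Bounding each term,
$$
r_j\|\zeta_j\|\le r_j\|m\|+\tfrac32V_j+V_{j+1}+\|w_{j-1}\| .
$$
Consequently
$$
\Big(\sum_{j\le L+1}r_j^2\|\zeta_j\|^2\Big)^{1/2}\le\|m\|+\tfrac52\|v\|+\mathsf w\le3\Lambda+\mathsf w. \tag{7}
$$
Since $e_{L+1}=\mathbb E_L[v-u_{L+1}]$, equations (6) and (7) give $A_{L+1}\le\frac32\mathsf e+3\Lambda+\mathsf w$. Substituting this in (5),
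$$
\mathsf w\le4\alpha\big(\mathsf a+\tfrac32\mathsf e+3\Lambda\big). \tag{8}
$$

*Step 3: dissipation.* Differentiating the second identity in (1) gives
$$
\mathbb E_{j-1}w_j=-\alpha r_j^2\,\mathbb E_{j-1}[\beta_jS_j].
$$
The vector $e_j$ is known at level $j-1$. So by (6),
$$
\mathbb E[e_j\cdot w_j]=\alpha r_j^2\,\mathbb E[(S_j-\zeta_j)S_j]\ge\tfrac\alpha2\big(A_j^2-r_j^2\|\zeta_j\|^2\big).
$$
The vector $w_j$ is known at level $j$, so
$$
\mathbb E[(v-u_j)\cdot w_j]=\mathbb E[e_j\cdot w_j]+\mathbb E[(v_j-v_{j-1})\cdot w_j].
$$
Expanding the square now yields
$$
\|v-u_{j+1}\|^2-\|v-u_j\|^2\le-\alpha A_j^2+\alpha r_j^2\|\zeta_j\|^2+V_j^2+2\|w_j\|^2 .
$$
Sum over $j\le L$ and use (7):
$$
\mathsf e^2+\alpha\mathsf a^2\le2\Lambda^2+\alpha(3\Lambda+\mathsf w)^2+2\mathsf w^2\le3\Lambda^2+3\mathsf w^2 .
$$
By (8) and the choice $\alpha=1/300$,
$$
3\mathsf w^2\le144\alpha^2\big(\mathsf a^2+\tfrac94\mathsf e^2+9\Lambda^2\big)\le\tfrac\alpha2\mathsf a^2+\tfrac12\mathsf e^2+\Lambda^2 .
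$$
Hence $\mathsf e^2+\alpha\mathsf a^2\le8\Lambda^2$. Both claims follow, since $\|u_{L+1}\|\le\Lambda+\mathsf e$. ∎

#### A.2.3 From the energy inequality to the coupling

Fix $L$ and a path of speed at most $\Lambda$. Run the sampler for $\mu_t$ and $\mu_{t'}$ with the same randomness, and put $\epsilon=|t-t'|$. Superscripts indicate the run. The $O(\cdot)$ terms below may depend on $L$ and on the path, but they are uniform in $t,t'$ and $\xi$.

By regularity, for $j\le L$ and at the same argument $\xi$,
$$
\pi_j^{t'}=\pi_j^t\big(1+(t'-t)S_j^t+O(\epsilon^2)\big),\qquad
o_j^{t'}=o_j^t+(t'-t)u_j^t+O(\epsilon^2).
$$
Let $J$ be the first level at which the recorded observations differ. On $\{J>L\}$, the points $Z_L^t$ and $Z_L^{t'}$ differ only through their origins. By Lemma 3,
$$
\mathbb E\big[|Z_L^t-Z_L^{t'}|\,\mathbf 1\{J>L\}\big]\le4\Lambda\epsilon+O(\epsilon^2).
$$

Now let $j\le L$. Condition on the randomness of the levels before $j$, and apply Lemma 1 on the event $\{J\ge j\}$. Later levels use independent randomness, so the rest of each run keeps its usual conditional law. Thus, for any nonnegative function $\Psi$ of the run at time $t$,
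$$
\mathbb E[\Psi\,\mathbf 1\{J=j\}]\le\mathbb E\big[\Psi\cdot\big(\epsilon|S_j^t|+\epsilon\,\mathbb E_{j-1}|S_j^t|+O(\epsilon^2)\big)\big]. \tag{9}
$$
The same holds with $t$ and $t'$ exchanged. In particular, $\Pr[J=j]=O(\epsilon)$.

Set $Z_0=0$. On $\{J=j\}$ we have $|Z_{j-1}^t-Z_{j-1}^{t'}|=O(\epsilon)$, so
$$
|Z_L^t-Z_L^{t'}|\le|Z_L^t-Z_{j-1}^t|+|Z_L^{t'}-Z_{j-1}^{t'}|+O(\epsilon).
$$
Each of the first two terms has $L^2$ norm at most $Cr_j$. By (9) and Cauchy–Schwarz, the event $\{J=j\}$ contributes at most $C\epsilon(A_j^t+A_j^{t'})+O(\epsilon^2)$. Lemma 3 gives $\sum_{j\le L}A_j\le C\Lambda\sqrt L$. Therefore
$$
\mathbb E|Z_L^t-Z_L^{t'}|\le C\epsilon\Lambda\sqrt L+O(\epsilon^2).
$$
Sum over a partition of $[0,1]$ and let its mesh tend to zero. The remainder terms vanish, leaving
$$
\mathbb E|Z_L^{\mu_0}-Z_L^{\mu_1}|\le C\Lambda\sqrt L. \tag{10}
$$

Join $\mu$ to $\nu$ by two paths. First keep the points $x_i$ fixed and move $\theta$ along the shorter great circle from $(\sqrt{a_i})_i$ to $(\sqrt{a_i'})_i$. This path has speed at most $\pi\rho$. Then keep the weights $a_i'$ fixed and move each $x_i$ linearly to $y_i$. This path has speed at most $\rho$.

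Equations (3) and (10) prove the first bound of Theorem 2. For the second, index both measures by the atoms of a $W_2$-optimal coupling, so that $a=a'$ and $\rho=W_2$. Then take $L=\lceil\log(2+1/\rho)\rceil$. ∎

### A.3 Proof of Theorem 1

If $\Gamma<1$, use Proposition 1. Assume from now on that $\Gamma\ge1$. Bob's message will handle the scales above a mesh size $h$, and Theorem 2 will handle the scales below it.

**Localization.** For $z\in\mathcal G_h$, let
$$
\chi_z(x)=\prod_{k=1}^d\cos\Big(\frac\pi2\min\Big\{1,\frac{|x_k-z_k|}h\Big\}\Big).
$$
On the cube, $\sum_z\chi_z^2=1$ and $\sum_z(\chi_z(x)-\chi_z(y))^2\le C|x-y|^2/h^2$. We also allow the *trivial grid*, which has the single node $0$, with $\chi_0=1$ and $h=1$.

For a finitely supported probability measure $\lambda$, define
$$
p_z^\lambda=\int\chi_z^2\,d\lambda,\qquad
\bar\lambda=\sum_zp_z^\lambda\delta_z,\qquad
\lambda_z=\chi_z^2\lambda/p_z^\lambda\quad\text{when }p_z^\lambda>0 .
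$$
The measure $\lambda_z$ is supported on $Q_z=z+[-h,h]^d$. Let $X_{\lambda,z}(\omega)$ be its sample from Theorem 2, rescaled to $Q_z$, where $\omega$ is the shared randomness. For $y\in[0,1]$, put
$$
\Phi_\lambda(z,y,\omega)=\mathbf 1\{y<p_z^\lambda\}\,\big(X_{\lambda,z}(\omega)-z\big),\qquad
\mathsf d(\lambda,\nu)=\sum_z\int_0^1\mathbb E\,\|\Phi_\lambda-\Phi_\nu\|_{\ell_1}\,dy .
$$
Write $m_z=\min(p_z^\lambda,p_z^\nu)$ and $\Sigma=\sum_zm_z\,\mathbb E|X_{\lambda,z}-X_{\nu,z}|$. Splitting the integral at $y=m_z$ gives
$$
\Sigma\le\mathsf d(\lambda,\nu)\le\sqrt d\,\Sigma+dh\,\|p^\lambda-p^\nu\|_1. \tag{11}
$$

**Lemma 4.** Let $\lambda=\frac1n\sum\delta_{\hat y_i}$, and suppose the targets can be ordered so that $\frac1n\sum|\hat y_i-y_i|^2\le\eta^2$. Then
$$
W_1(\bar\lambda,\bar\nu)\le C\eta,\qquad\mathsf d(\lambda,\nu)\le C\eta\sqrt{\log(2+h/\eta)} .
$$

*Proof.* The first bound is immediate for the trivial grid. Otherwise, the law $(\chi_z(x)^2)_z$ rounds each coordinate of $x$ independently to an adjacent node. In one coordinate, this law is stochastically increasing in $x$ and its mean is $\frac\pi2$-Lipschitz. Coordinatewise monotone coupling gives the first bound. Distinct nodes are at least $h$ apart, so also $h\|p^\lambda-p^\nu\|_1\le2W_1(\bar\lambda,\bar\nu)\le C\eta$.

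Fix $z$ with $m_z>0$. The measures $\lambda_z$ and $\nu_z$ have weights
$$
a_i=\frac{\chi_z(\hat y_i)^2}{np_z^\lambda},\qquad a_i'=\frac{\chi_z(y_i)^2}{np_z^\nu}.
$$
Projecting all points onto $Q_z$ changes neither measure and increases no distance. So Theorem 2 gives $\mathbb E|X_{\lambda,z}-X_{\nu,z}|\le C(\rho_z\sqrt L+h2^{-L})$, where
$$
\rho_z^2=\sum_ia_i'|\hat y_i-y_i|^2+4h^2\sum_i\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2 .
$$
For unit vectors $e,e'$ and scalars $r,r'\ge0$, we have $|re-r'e'|^2\ge rr'|e-e'|^2$. Apply this to $e=(\sqrt{a_i})$ and $e'=(\sqrt{a_i'})$, with $r^2=p_z^\lambda$ and $r'^2=p_z^\nu$. It gives
$$
m_z\sum_i\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2\le\frac1n\sum_i\big(\chi_z(\hat y_i)-\chi_z(y_i)\big)^2 .
$$
Also $m_za_i'\le\chi_z(y_i)^2/n$. Summing over $z$ yields $\sum_zm_z\rho_z^2\le C\eta^2$. By Cauchy–Schwarz, $\Sigma\le C(\eta\sqrt L+h2^{-L})$. Take $L=\lceil\log(2+h/\eta)\rceil$ and use (11). ∎

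**The message.** Let $K\ge1$ be a large constant and put $h_0=K\Gamma\eta$.

If $h_0>1$, use the trivial grid and send nothing. In this case $\tilde\nu:=\bar\nu=\delta_0$ is public.

Otherwise, take $h=1/\lfloor1/h_0\rfloor\in[h_0,2h_0]$. Bob uses Lemma 2 to send a measure $\tilde\nu$ with $W_1(\tilde\nu,\bar\nu)\le\eta$. The number of bits is at most
$$
Ch_0^{-d}\log(2+2K\Gamma)=C(R+1)K^{-d}\Gamma^{1-d}\log(2+2K\Gamma).
$$
Since $d\ge2$ and $\Gamma\ge1$, this is less than $R+1$ for large $K$. So at most $R$ bits are sent.

In both cases $h/\eta\le2K\Gamma$. Write $\lambda_F=\frac1n\sum\delta_{F(x_i)}$. By Lemma 4, there is a public number $\kappa$ with $\eta\le\kappa\le C\mathcal E(\eta,R)$ such that
$$
W_1(\bar\lambda_{F^*},\tilde\nu)\le\kappa,\qquad\mathsf d(\lambda_{F^*},\nu)\le\kappa. \tag{12}
$$

**The sampler.** Suppose Alice has chosen a field $F$, and let $\lambda=\lambda_F$. The parties proceed as follows, using fresh randomness.

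1. They publicly draw a node from $\tilde\nu$.
2. Conditionally on it, Alice draws $z\sim\bar\lambda$ and Bob draws $z'\sim\bar\nu$, each through an optimal coupling with $\tilde\nu$.
3. With a common independent $\omega$, Alice computes $\hat Y=X_{\lambda,z}(\omega)$ and Bob outputs $Y=X_{\nu,z'}(\omega)$.
4. Alice outputs $x_i$ for a uniformly random index $i$ with $F(x_i)=\hat Y$.

Since $\hat Y\sim\lambda$ and $Y\sim\nu$, the marginals are exact for every choice of $F$.

If $z\ne z'$, then $|\hat Y-Y|\le|z-z'|+2\sqrt d\,h\le(1+2\sqrt d)|z-z'|$. The probability that both parties draw a given node is at most its value of $m_z$. By (11),
$$
\mathbb E|\hat Y-Y|\le(1+2\sqrt d)\big(W_1(\bar\lambda,\tilde\nu)+\eta\big)+\mathsf d(\lambda,\nu).
$$

Let $\operatorname{len}(F)=\frac1n\sum|x_i-F(x_i)|$, which Alice can compute. Assumption 1 gives $\operatorname{len}(F^*)\le W_1(\mu,\nu)+\eta$. Suppose that
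$$
W_1(\bar\lambda_F,\tilde\nu)\le\kappa,\qquad\mathsf d(\lambda_F,\nu)\le2\kappa,\qquad\operatorname{len}(F)\le\operatorname{len}(F^*). \tag{13}
$$
Then $U=\operatorname{len}(F)+(4+4\sqrt d)\kappa$ is a $C\kappa$-certificate. By (12), the choice $F=F^*$ satisfies (13). This proves part 1.

**Selecting the field.** Consider the finite product measure space of tuples $(z,y,\omega,k,r)$. Here $z$ and $k\in\{1,\dots,d\}$ carry counting measure, and $y\in[0,1]$ and $r\in[-h,h]$ carry Lebesgue measure. Let $E_\lambda$ be the set where $r$ is less than the $k$th coordinate of $\Phi_\lambda(z,y,\omega)$. The symmetric difference of $E_\lambda$ and $E_\nu$ has measure $\mathsf d(\lambda,\nu)$.

Publicly draw a Poisson process of rate $1/\kappa$ on this space. The *hash* of $\lambda$ is the parity of the number of its points in $E_\lambda$. The hashes of $\lambda$ and $\nu$ differ with probability
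$$
\tfrac12\big(1-e^{-2\mathsf d(\lambda,\nu)/\kappa}\big).
$$
This is below $0.44$ when $\mathsf d\le\kappa$, and above $0.48$ when $\mathsf d>2\kappa$.

Bob appends $C(B_{\rm field}+\log(2/\delta))$ independent hashes of $\nu$ to his message. Alice accepts $F\in\mathcal F$ if $W_1(\bar\lambda_F,\tilde\nu)\le\kappa$ and at most a $0.46$ fraction of the hashes of $\lambda_F$ differ from Bob's. She chooses an accepted field of least $\operatorname{len}(F)$. If none is accepted, she uses any field and outputs $U=\sqrt d$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ she accepts $F^*$ and rejects every field with $\mathsf d(\lambda_F,\nu)>2\kappa$. Her choice then satisfies (13). This proves part 2. ∎

### A.4 Proof of Corollary 1

A bounded subset of $C^s([0,1]^d)$ has a supremum-norm $\eta$-net whose cardinality has logarithm $O(\eta^{-d/s})$ [11]. Apply this to each coordinate of $T$ and project the net onto the cube. This gives a list satisfying Assumption 1 with $B_{\rm field}=O_{d,s,H}(\eta^{-d/s})$.

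Use Theorem 1 with $R=0$, $\delta=\varepsilon/(2\sqrt d)$ and $\eta=c\,\varepsilon/\sqrt{\log(1/\varepsilon)}$. For small $c=c(d)$, the certificate has accuracy $\varepsilon/2$. The excess never exceeds $\sqrt d$, so the failure event adds at most $\varepsilon/2$ to its expectation. ∎

### A.5 Packing Planar Gadgets

Both lower bounds use the following construction. Divide the cube into $N=q^d$ equal cells with centers $z_c$, and now put $h=1/(4q)$. Regard the unit disc as lying in the first two coordinates of $\mathbb R^d$. Given subsets $A_c,B_c$ of the disc, all of the same finite size, the *packed instance* gives
$$
\bigcup_c(z_c+hA_c)\ \text{ to Alice},\qquad\bigcup_c(z_c+hB_c)\ \text{ to Bob}.
$$
Points are listed in lexicographic order. Points in different cells are at least $2h$ apart.

After the communication phase, repeat the sampling step independently forever. Let $X_c\in A_c$ be Alice's first output in cell $c$, written in disc coordinates. If there is none, use the first point of $A_c$. Define $Y_c\in B_c$ likewise. Once all coins are fixed, $X_c$ depends only on Alice's input and $\mathsf T$, and $Y_c$ only on Bob's input and $\mathsf T$.

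A *loss* is a function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[2,\infty)$.

**Lemma 5.** Fix an outcome of the communication phase for which $\Pi$ has exact marginals. For every loss $\varphi$,
$$
\frac1N\sum_c\mathbb E\,\varphi(|X_c-Y_c|)\le2\int\varphi(|x-y|/h)\,d\Pi .
$$

*Proof.* Let $E_c$ be the set of pairs with at least one point in cell $c$. Exact marginals give $\Pi(E_c)\ge1/N$. Consider the first sampled pair $(x,y)$ in $E_c$. If both of its points lie in cell $c$, then it determines $(X_c,Y_c)$. Otherwise $\varphi(|x-y|/h)=1$. Hence
$$
\mathbb E\,\varphi(|X_c-Y_c|)\le N\int_{E_c}\varphi(|x-y|/h)\,d\Pi .
$$
Each pair lies in at most two of the sets $E_c$. Average over $c$. ∎

### A.6 Proof of Theorem 4

**The ring gadget.** Let $k\ge2$, $\phi=\pi/(2k)$ and $\ell=2\sin(\phi/2)<1$. Place $4k$ points on the unit circle at the angles $i\phi$, for $i\in\mathbb Z_{4k}$. Let $P_r$ consist of the points with $i\equiv r\pmod4$. In each cell, one bit of Alice chooses $A_c\in\{P_0,P_2\}$, and one bit of Bob chooses $B_c\in\{P_1,P_3\}$.

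Each source has exactly one target at distance $h\ell$. Within a cell, these pairs form a rotation by $\phi$ or by $-\phi$. Every other target is at distance at least $2h\ell$, because
$$
\frac{\sin(3\phi/2)}{\sin(\phi/2)}=3-4\sin^2(\phi/2)>2 .
$$
So the rotations form the optimal matching, and $W_1=h\ell$ for all inputs.

**Lemma 6.** Suppose that on every packed ring instance, with probability at least $p$, an $R$-bit protocol produces exact marginals and excess at most $h\ell/128$. Then
$$
R\ge\frac N{96}-\frac43\log\frac2p .
$$

*Proof.* Call a cell *lost* if $|X_c-Y_c|>\ell$. On the success event, $\Pi\{|x-y|>h\ell\}\le1/128$. Apply Lemma 5 with $\varphi(r)=\mathbf 1\{r>\ell\}$, and then Markov's inequality. On every input, with probability at least $p/2$, at most $N/32$ cells are lost.

Fix all coins so that this bound on lost cells holds for at least a $p/2$ fraction of the inputs $(a,b)\in\{0,1\}^N\times\{0,1\}^N$. Call these inputs *good*.

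Draw $a,a',b,b'$ independently and uniformly. Let $E$ be the event that the four inputs $(a,b)$, $(a,b')$, $(a',b)$, $(a',b')$ are good and have the same transcript. A set of density $\rho$ contains all four with probability at least $\rho^4$, by two applications of Cauchy–Schwarz. There are at most $2^R$ transcripts, so convexity gives
$$
\Pr[E]\ge(p/2)^4\,2^{-3R}.
$$

On $E$, consider a cell with $a_c\ne a_c'$ and $b_c\ne b_c'$. Across the four inputs, Alice makes two choices in this cell and so does Bob. These four points lie in four different sets $P_r$. If the cell were lost on none of the four inputs, the points would form a 4-cycle in the cycle graph on $4k\ge8$ vertices. That is impossible. So on $E$ there are at most $4\cdot N/32=N/8$ such cells.

Unconditionally, the number of such cells is binomial with parameters $N$ and $1/4$. Hoeffding's inequality gives $\Pr[E]\le e^{-N/32}$. Comparing the two bounds proves the lemma. ∎

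**Smooth realization.** Let $\chi$ be a $C^\infty$ function equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. Let $\mathrm{Rot}(\vartheta)$ denote rotation by $\vartheta$ in the first two coordinates. In cell $c$, define
$$
T(z_c+hy)=z_c+h\,\mathrm{Rot}\big(\pm\phi\,\chi(|y|)\big)\,y,
$$
with the sign of that cell's optimal rotation.

The map is the identity near the boundary of the cell, and it preserves $|y|$. Reversing the signs gives its inverse. So $T$ is a $C^\infty$ diffeomorphism of the cube that induces the optimal matching.

The derivatives of $T-\mathrm{id}$ of order at most $s$ are bounded by $C_{d,s}\,\phi\,h^{1-s}$. Take $k=\lceil C'h^{1-s}\rceil$, where $C'=C'(d,s,H)\ge2$ is large. Then all instances lie in $\mathcal S_s(H)$, and $h\ell\ge c'h^s$ for some $c'=c'(d,s,H)>0$.

Finally, take $q=\lfloor c''\varepsilon^{-1/s}\rfloor$, with $c''$ small enough that $\varepsilon\le h\ell/128$. Lemma 6 gives $R=\Omega(q^d)=\Omega(\varepsilon^{-d/s})$. ∎

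### A.7 Proof of Theorem 3

We first remove the communication from a typical cell. We then prove a lower bound for a single cell.

#### A.7.1 Removing communication

Let $\mathcal P$ be a finite set of pairs $(A,B)$ of subsets of the disc, all of the same finite size. A *selection* is a function $f$ with $f(A)\in A$ for every set $A$ in its domain.

**Lemma 7.** Let $\varphi$ be a loss. Suppose a valid $R$-bit sampler satisfies $\mathbb E\int\varphi(|x-y|/h)\,d\Pi\le\kappa$ on all instances packed from $\mathcal P$. Then there is a random pair of selections $(f,f')$ such that
$$
\mathbb E\,\varphi(|f(A)-f'(B)|)\le2\kappa+3\sqrt{R/N}\qquad\text{for all }(A,B)\in\mathcal P .
$$

*Proof.* By the minimax theorem for finite games, it suffices to prove the bound on average under an arbitrary distribution on $\mathcal P$. Draw the pairs $(A_c,B_c)$, $c=1,\dots,N$, independently from that distribution. Write $\mathbf A,\mathbf B$ for the two full inputs. By Lemma 5, we can fix all coins so that $\frac1N\sum_c\mathbb E\varphi(|X_c-Y_c|)\le2\kappa$.

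Choose $c$ uniformly and put $\Omega=(c,\mathsf T,A_{<c},B_{>c})$. By independence of the cells and the chain rule [6],
$$
\begin{aligned}
I(A_c;\Omega\mid B_c)&=\frac1N\sum_iI(A_i;\mathsf T\mid A_{<i},B_{\ge i})\\
&\le\frac1N\sum_iI(A_i;\mathsf T\mid A_{<i},\mathbf B)
=\frac{I(\mathbf A;\mathsf T\mid\mathbf B)}N\le\frac RN .
\end{aligned}
$$
The first inequality holds because $B_{<i}$ is independent of $A_i$ given $(A_{<i},B_{\ge i})$. By symmetry, $I(B_c;\Omega\mid A_c)\le R/N$.

The inputs that produce a given transcript form a rectangle. Hence, given $(\Omega,A_c,B_c)$, the remaining inputs $A_{>c}$ and $B_{<c}$ are independent. The conditional law of $A_{>c}$ depends only on $(\Omega,A_c)$, and that of $B_{<c}$ only on $(\Omega,B_c)$.

Now give the parties a single pair $(A,B)$. Using Lemma 1, Alice samples $\Omega$ from its law given $A_c=A$, and Bob samples it from its law given $B_c=B$. Each then samples their remaining inputs from the conditional law above and computes $X_c$ or $Y_c$. This defines a random pair of selections.

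Let $\Omega_0$ be the value that the same randomness draws from the law of $\Omega$ given both $A_c=A$ and $B_c=B$. If both parties used $\Omega_0$, their expected loss would be at most $2\kappa$. By Lemma 1 and Pinsker's inequality, each party's sample differs from $\Omega_0$ with probability at most $\sqrt{2\ln2\cdot R/N}$. Adding these two errors proves the lemma. ∎

#### A.7.2 A lower bound for selections

Call a set *admissible* if it consists of $2^L$ points of $\tau\mathbb Z^2$ in the unit disc, at mutual distances at least $4\tau$. Let $\mathcal P_{L,\tau}$ consist of the pairs of admissible sets related by a bijection that changes each coordinate by at most $\tau$.

We use Grothendieck's inequality [17] in the following form. There is an absolute constant $K_G$ such that, for every finite real matrix $(M_{ki})$ and all vectors $u_k',u_i$ in the unit ball of a Euclidean space,
$$
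\sum_{k,i}M_{ki}\langle u_k',u_i\rangle\le K_G\max_{\|w\|_\infty\le1}\sum_k\Big|\sum_iM_{ki}w_i\Big|. \tag{14}
$$

**Lemma 8.** There are absolute constants $L_0$ and $c_0>0$ with the following property. Let $L\ge L_0$ and $0<\tau\le256^{-L}$. If a random selection $f$ satisfies $\mathbb E|f(A)-f(B)|\le\theta$ for all $(A,B)\in\mathcal P_{L,\tau}$, then $\theta\ge c_0\tau\sqrt L$.

*Proof.* We may assume that $\theta\le\tau\sqrt L$ and $L\ge7$. Expectations are over $f$ unless stated otherwise.

*Nested rotating pairs.* In this proof, $r_j=4^{-j}$. For angles $\vartheta\in(\mathbb R/2\pi\mathbb Z)^L$ and labels $\beta\in\{\pm1\}^L$, put
$$
x_\beta(\vartheta)=\sum_{j=1}^L\beta_jr_j(\cos\vartheta_j,\sin\vartheta_j).
$$
These points have norm at most $1/3$. Two points whose labels first differ at position $j$ are at distance at least $2r_j-2\sum_{k>j}r_k\ge\frac43r_j$.

Regard a labelled configuration as a vector in $\mathbb R^m$, where $m=2^{L+1}$. For $y\in\mathbb R^m$, round every coordinate down to a multiple of $\tau$. If the resulting unlabelled set is admissible, let $\beta(y)$ be the label of the point that $f$ selects from it. Otherwise put $\beta(y)=0$.

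Call $y$ *near $\vartheta$* if $\|y-x(\vartheta)\|_\infty\le r_L/20$. Each rounded point is then within $r_L/6$ of the corresponding $x_\beta(\vartheta)$, so the rounded set is admissible.

Suppose that $y$ and $y'$ are near the same $\vartheta$, and that $\beta(y)$ and $\beta(y')$ first differ at position $j$. The two selected points are then at least $r_j$ apart, while $\sum_kr_k|\beta_k(y)-\beta_k(y')|\le\frac83r_j$. If moreover $\|y-y'\|_\infty\le\tau$, the rounded sets form a pair in $\mathcal P_{L,\tau}$. So for all $y,y'$ near the same $\vartheta$ with $\|y-y'\|_\infty\le\tau$,
$$
\mathbb E\sum_jr_j|\beta_j(y)-\beta_j(y')|\le3\theta. \tag{15}
$$

*Smoothing.* Put $\rho=m\sqrt\tau$. Then $\tau\le\rho\le2^{1-L}r_L$, so $\rho+\tau\le r_L/20$. Let $V\in\mathbb R^m$ have independent coordinates with a fixed smooth density supported on $[-1,1]$. For each realization of $f$, define
$$
\psi_j(y)=\mathbb E_V\,\beta_j(y+\rho V).
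$$
The second partial derivatives of $\psi_j$ are at most $C_0\rho^{-2}$ in absolute value, with $C_0$ absolute. For $\|w\|_\infty\le1$, Taylor's theorem gives
$$
|\psi_j(y+\tau w)-\psi_j(y)-\tau\nabla\psi_j(y)\cdot w|\le C_0\tau^2m^2\rho^{-2}=C_0\tau .
$$
Average (15) over $V$. For every $\vartheta$ and every $w$ with $\|w\|_\infty\le1$, we obtain
$$
\mathbb E\sum_jr_j\,|\nabla\psi_j(x(\vartheta))\cdot w|\le3\theta/\tau+C_0. \tag{16}
$$

The segment from $x(\vartheta)$ to $x(\vartheta)+\rho V$ splits into at most $2\rho/\tau$ steps to which (15) applies. Hence
$$
\mathbb E|\psi_j(x(\vartheta))-\beta_j(x(\vartheta))|\le\frac{6\theta\rho}{\tau r_L}\le6\sqrt L\,2^{1-L}\le\frac12 .
$$
It follows that $\mathbb E|\psi_j(x(\vartheta))|\ge1/2$.

*Half turns.* Adding $\pi$ to $\vartheta_j$ leaves the unlabelled configuration unchanged and flips the $j$th entry of every label. The selection sees only the unlabelled set, and the law of $V$ is invariant under relabelling. So for every realization of $f$, this half turn changes the sign of $\psi_j(x(\vartheta))$.

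The integral of $|\partial_{\vartheta_j}(\psi_j\circ x)|$ along the half turn is therefore at least $2|\psi_j(x(\vartheta))|$. Average over $\vartheta$ and $f$, and sum over $j$. We conclude that some $\vartheta$ satisfies
$$
\mathbb E\sum_j|\partial_{\vartheta_j}(\psi_j\circ x)(\vartheta)|\ge L/\pi. \tag{17}
$$

*Combining the scales.* Fix this $\vartheta$. Write $\partial_{\vartheta_j}x=r_jv^{(j)}$, where $\|v^{(j)}\|_\infty\le1$. There are finitely many selections, so we may form the matrix
$$
M_{(f,j),i}=\Pr[f]\;r_j\,\partial_i\psi_j(x(\vartheta)),\qquad1\le i\le m .
$$
Let $u_i=L^{-1/2}(v_i^{(1)},\dots,v_i^{(L)})$, which has norm at most 1. Let $u'_{(f,j)}$ be the $j$th coordinate vector of $\mathbb R^L$ times the sign of $\nabla\psi_j(x(\vartheta))\cdot v^{(j)}$.

By (17), the left side of (14) is at least $\sqrt L/\pi$. By (16), the right side is at most $K_G(3\theta/\tau+C_0)$. For $L\ge L_0$, this gives $\theta\ge c_0\tau\sqrt L$. ∎

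#### A.7.3 Choice of parameters

Let $\Gamma_0=\Gamma_0(d)$ be a large constant.

*Case $\Gamma\ge\Gamma_0$.* Take
$$
q=\big\lceil\Gamma^{-1/(d+2)}/\eta\big\rceil,\qquad\tau=2q\eta,\qquad L=\big\lfloor\tfrac18\log(1/\tau)\big\rfloor .
$$
Since $\Gamma\le\eta^{-d}$, the number inside the ceiling is at least 1. Therefore
$$
2\Gamma^{-1/(d+2)}\le\tau\le4\Gamma^{-1/(d+2)},\qquad
\frac RN\le\Gamma^{-2/(d+2)}\le\frac{\tau^2}4 .
$$
For large $\Gamma_0$, we have $L\ge L_0$ and $L\ge C^{-1}\log(2\Gamma)$. Also $\tau\le256^{-L}$.

Consider the instances packed from $\mathcal P_{L,\tau}$. The defining bijections send each source to its nearest target, so they form an optimal matching. This matching moves every point by at most $\sqrt2\,h\tau\le\eta$.

Suppose a valid $R$-bit sampler has expected excess at most $\varepsilon$ on all these instances. Use the loss $\varphi(r)=\min(r/2,1)$. Its expected value is at most $(\eta+\varepsilon)/(2h)=\tau(1+\varepsilon/\eta)$. Distances in the disc are at most 2, so Lemma 7 gives
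$$
\mathbb E|f(A)-f'(B)|\le\tau(7+4\varepsilon/\eta)\qquad\text{for all }(A,B)\in\mathcal P_{L,\tau}.
$$
The pair $(B,B)$ also belongs to $\mathcal P_{L,\tau}$. By the triangle inequality, $\mathbb E|f(A)-f(B)|\le\tau(14+8\varepsilon/\eta)$. Lemma 8 now gives $14+8\varepsilon/\eta\ge c_0\sqrt L$. For large $\Gamma_0$, this implies $\varepsilon\ge c_d\,\eta\sqrt{\log(2\Gamma)}$.

*Case $\Gamma<\Gamma_0$.* Use the ring instances of Appendix A.6 with $k=2$ and
$$
q=\Big\lceil\max\big\{(400(R+1))^{1/d},\,1/\eta\big\}\Big\rceil\le C(R+1)^{1/d}.
$$
The optimal matching moves each point by $h\ell\le\eta$. Since $N\ge400(R+1)$, the conclusion of Lemma 6 fails for $p=1/2$. So on some instance, the excess exceeds $h\ell/128$ with probability more than $1/2$. The excess of a valid sampler is nonnegative, and its expectation on this instance is therefore at least
$$
h\ell/256\ge C^{-1}(R+1)^{-1/d}\ge c_d\,\mathcal E(\eta,R).
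$$
The last step uses $\Gamma<\Gamma_0$. This proves Theorem 3. ∎
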